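# Decentralized Backstepping Control of Coupled Linear Parabolic PIDEs with Piecewise Ordered Diffusion Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that $n$ coupled linear time-invariant parabolic partial integro-differential equations (PIDEs) of Volterra type on an interval can be stabilized at any rate by a static boundary feedback in which each input uses only its own state component. Every equation has its own Dirichlet or Robin input at the same boundary. The diffusion matrix is diagonal, with positive Lipschitz entries whose order changes at most finitely often. The convective, reaction and non-local couplings are arbitrary bounded functions of space, and the Robin conditions may be coupled. The closed-loop spectrum in a given right half-plane can be made equal to any finite set that is symmetric about the real axis. Either $n$ smooth gain functions or finitely many point sensors suffice. No bound on the size of the gains is obtained. A second result shows that the gains must depend on the couplings: for two heat equations with Volterra couplings, no single static decentralized feedback works for all couplings below a fixed, sufficiently large bound.

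**Index Terms.** Distributed-parameter systems, coupled parabolic PIDEs, boundary control, decentralized control, backstepping, eigenvalue assignment.

## I. Introduction

The *backstepping approach* is a standard method for the boundary stabilization of distributed-parameter systems (see [9], [14] for an overview). For a scalar parabolic PIDE it yields a static feedback with one gain function and an arbitrary decay rate [13].

For $n$ *coupled parabolic equations*, which describe for example tubular reactors, the first designs assumed constant coefficients. With distinct diffusion coefficients, the design in [1] uses a scalar multiple of the identity as its kernel. Each input then needs only its own state component, and one large parameter dominates the coupling. Spatially-varying coefficients were treated by Vazquez and Krstic [15] for Dirichlet boundary conditions (BCs), and by Deutscher and Kerschbaum [4] for PIDEs with mixed BCs. The latter paper points out that the diagonal kernel does not carry over to this case. Both designs solve for $n^2$ coupled kernel elements, as do the later extensions to time-dependent coefficients [7] and bilateral actuation [8]. The resulting controllers are centralized, so that an input generally needs the profiles of other components too.

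This raises the question of whether the off-diagonal gains are required by the plant or only by the method. It is a problem of *static decentralized control*. For finite-dimensional plants, the fixed modes of [16] decide whether dynamic decentralized compensators exist, but they do not settle the static case. Static gains are usually found by dominating suitably structured interconnections with high local gains [12]. For parabolic systems with general spatially-varying couplings, no corresponding result seems to be available.

This paper answers the question in two parts.

1. **The off-diagonal gains are not needed** (Theorem 3). A static diagonal feedback achieves any decay rate. It can also assign any finite conjugation-symmetric spectrum in a right half-plane. The plant is time-invariant and has one input per equation. Its diffusion matrix is diagonal, with entries that may coincide and may change their order finitely often. This covers the plants of [4] whenever each Dirichlet input acts on its own component only. It also covers convective couplings and coupled Robin conditions at the unactuated boundary, which [4] names as topics for further research.

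2. **Domination is impossible** (Theorem 4). Already for two heat equations with Volterra couplings, the diagonal gains cannot be chosen from the uncoupled equations and a bound on the couplings alone, once this bound is large.

The design starts with virtual BCs close to the unactuated boundary and moves them to the actuators in finitely many steps. Only one component is moved at a time, and more slowly diffusing components go first. In this order, each step leads to a single scalar kernel equation of Volterra type.

Several ingredients are known. Stepping through a spatial grid goes back to the early discretization-based backstepping designs [2], although no discretization of the plant is used here. Closing loops one after another, on separated scales, is a classical idea [5], [11]. The reference kernel is the Bessel kernel of [13], and the estimates use a convolution algebra of the kind introduced into control theory in [3]. The new step is the ordered reduction to scalar kernel equations, with a step length that does not depend on the gains already chosen.

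The next section formulates the problem. Section III introduces the virtual BCs and the target system, and Section IV derives and solves the kernel equations. The closed loop is analysed in Section V. Section VI contains the example that rules out domination.

## II. Problem Formulation

Consider the *coupled linear parabolic PIDEs*

$$
\partial_t x(z,t)=\Lambda(z)\partial_z^2x(z,t)+\mathcal C[x(t)](z),\qquad \theta_0[x(t)]=0,\qquad \theta_1[x(t)]=u(t) \tag{1}
$$

on $(z,t)\in(0,1)\times\mathbb R^+$, with state $x(z,t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^n$. The *diffusion coefficients* in $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ are positive and Lipschitz continuous on $[0,1]$. The *coupling operator* is

$$
\mathcal C[h](z)=\Phi(z)h'(z)+A(z)h(z)+A_0(z)h(0)+\int_0^zF(z,\zeta)h(\zeta)\,d\zeta , \tag{2}
$$

where $\Phi$, $A$, $A_0$ and $F$ are bounded Borel functions with values in $\mathbb R^{n\times n}$. The boundary operators are

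$$
\theta_b[h]=(I-E_b)h(b)+E_b\big(h'(b)+Q_bh(b)\big),\qquad b=0,1 . \tag{3}
$$

The matrices $Q_b\in\mathbb R^{n\times n}$ are arbitrary. The matrices $E_b$ are diagonal, with an entry $0$ for each Dirichlet row and an entry $1$ for each Neumann or Robin row.

**Assumption 1 (Piecewise ordering).** The interval $[0,1]$ is a finite union of closed intervals on each of which no difference $\lambda_i-\lambda_j$ takes both signs.

*Remark 1.* Assumption 1 holds for the mutually different coefficients of [4], [15], for equal coefficients, and for all coefficients that are real-analytic on $[0,1]$. ◁

A *static decentralized controller* has the form

$$
u_i(t)=-d_i\,x_i(1,t)+\int x_i(z,t)\,dk_i(z),\qquad i=1,\dots,n . \tag{4}
$$

Here $k_i$ is a finite real measure on $[0,1)$ and $d_i\in\mathbb R$, with $d_i=0$ for Dirichlet inputs. The controller is called *distributed* if each $k_i$ has a density in $C_c^\infty(0,1)$. It is called *pointwise* if each $k_i$ is a finite linear combination of Dirac measures in $(0,1)$.

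The *closed-loop operator* in $(L_2(0,1))^n$ is $\mathcal Ah=\Lambda h''+\mathcal C[h]$. Its domain consists of all $h\in(H^2(0,1))^n$ that satisfy the BCs resulting from (1) and (4).

Let $\mu_c>0$, and let $S\subset\{\operatorname{Re}s>-\mu_c\}$ be a finite, possibly empty set that is invariant under complex conjugation. The problem is to find (4) such that the spectrum of $\mathcal A$ in $\operatorname{Re}s\ge-\mu_c$ is $S$.

## III. State Feedback Controller Design

### A. Virtual Boundary Conditions

For $s\in\mathbb C$ consider

$$
\Lambda h''+\mathcal C[h]=sh,\qquad \theta_0[h]=0 . \tag{5}
$$

With given initial values this is a Volterra integral equation for $(h,h')$. Its solutions on any interval $[0,\bar z]$ are therefore $h=\Psi(\cdot,s)v$, $v\in\mathbb C^n$, where $\Psi$ is the matrix solution with

$$
\Psi(0,s)=E_0,\qquad \partial_z\Psi(0,s)=I-E_0-E_0Q_0E_0 .
$$

The map $s\mapsto\Psi(\cdot,s)$ is entire with values in $(C^1[0,1])^{n\times n}$, and it is real for real $s$.

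A *virtual BC* with *end points* $z_1,\dots,z_n\in(0,1]$ is a tuple $\ell=(\ell_1,\dots,\ell_n)$ of measures

$$
\ell_i=\delta_{z_i}-m_i, \tag{6}
$$

where $m_i$ is a finite real measure on $[0,z_i)$. Let $\ell[h]$ be the vector with components $\int h_i\,d\ell_i$. Then $\ell[x(t)]=0$ describes a decentralized feedback whose $i$-th actuator is located at $z_i$.

Applying $\ell$ column by column, define the *characteristic function* and the *normalized solution*

$$
\Delta_\ell(s)=\det\ell[\Psi(\cdot,s)],\qquad X(z,s)=\Psi(z,s)\,\ell[\Psi(\cdot,s)]^{-1}. \tag{7}
$$

The latter exists where $\Delta_\ell(s)\ne0$ and satisfies $\ell[X]=I$. If a tuple of measures $\tilde\ell$ differs from $\ell$ only in its $i$-th entry, then $\tilde\ell[X]$ differs from $I$ only in its $i$-th row. Hence

$$
\Delta_{\tilde\ell}(s)=\Delta_\ell(s)\int X_{ii}(z,s)\,d\tilde\ell_i(z). \tag{8}
$$

### B. Selection of the Target System

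Each design step perturbs the eigenvalues slightly. To assign $S$ exactly, a family of virtual BCs is carried through the design, and one member is selected at the end.

Let $N=|S|$ and $\pi^*(s)=\prod_{s'\in S}(s-s')$, and let $B$ be the closed unit ball of $\mathbb R^N$. Consider a half-plane $\mathbb H=\{\operatorname{Re}s\ge-\mu_0\}$ and a linear bijection $J$ from the real polynomials of degree less than $N$ onto $\mathbb R^N$. A *family* $\Delta^c$, $c\in B$, will always consist of entire functions that are real on $\mathbb R$ and jointly continuous in $(c,s)$. It is *admissible* if the following conditions hold for all $c\in B$.

- (i) $\Delta^c$ has exactly $N$ zeros in $\mathbb H$, counted with multiplicity, and none of them lies on $\partial\mathbb H$.
- (ii) The monic polynomial $\pi^c$ with these zeros satisfies $|J(\pi^c-\pi^*)-c|<1$.

Virtual BCs $\ell^c$, $c\in B$, form an *admissible family* if they have common end points, are continuous in $c$ in total variation, and have admissible characteristic functions. For pure stabilization $N=0$ and $B$ is a point. Admissibility then just means that $\Delta_\ell$ has no zero in $\mathbb H$.

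**Lemma 1 (Admissible families).**

(a) In an admissible family, $\pi^c=\pi^*$ for some $c\in B$.

(b) Let $\Delta^c$ satisfy (i), and let families $\Delta_r^c$ converge to it as $r\to\infty$, uniformly on compact subsets of $B\times\mathbb C$. Suppose that for large $r$ all their zeros in $\mathbb H$ lie in one bounded set. Then they satisfy (i) for large $r$, and $\pi_r^c\to\pi^c$ uniformly in $c$. In particular, if $\Delta^c$ is admissible, so is $\Delta_r^c$ for large $r$.

*Proof.* By Hurwitz's theorem and (i), $\pi^c$ is continuous in $c$. By (ii), the map $c\mapsto c-J(\pi^c-\pi^*)$ sends $B$ into itself. Brouwer's fixed point theorem gives (a).

For (b), take any sequence $r\to\infty$ with $c_r\to c$. The zeros of $\Delta_r^{c_r}$ in $\mathbb H$ can accumulate only at zeros of $\Delta^c$ in $\mathbb H$, and these are interior points. By Hurwitz's theorem, (i) eventually holds and $\pi_r^{c_r}\to\pi^c$. The claim follows from the compactness of $B$. ∎

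The *target system* is the plant on a short interval $(0,z_0)$, closed by a virtual BC at $z_0$. On such an interval diffusion outweighs all couplings.

**Theorem 1 (Target system).** There exist $z_0\in(0,1)$, $\mu_0\ge\mu_c$ and $J$ for which there is an admissible family of virtual BCs with all end points equal to $z_0$.

The proof is given in the appendix. From now on $\mu_0$ and $J$ are fixed, and $s=p^2$ with $\operatorname{Re}p\ge0$. For $s\in\mathbb H$ one has

$$
(\operatorname{Re}p)^2=\tfrac12(|s|+\operatorname{Re}s)\ge\tfrac12(|s|-\mu_0). \tag{9}
$$

The boundedness required in Lemma 1(b) thus holds if there is a fixed $a$ such that no zero in $\mathbb H$ has $\operatorname{Re}p>a$.

### C. Order of the Backstepping Steps

One *backstepping step* moves a single end point $z_i$ from $z_-$ to $z_+$. It is applied when $z_i=z_-$, all end points belong to $\{z_-,z_+\}$, and

$$
\lambda_j\le\lambda_i\ \text{ if } z_j=z_+,\qquad \lambda_j\ge\lambda_i\ \text{ if } z_j=z_-\qquad\text{on }(z_-,z_+). \tag{10}
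$$

If the diffusion coefficients are ordered on $[z_-,z_+]$, then $n$ such steps, taken in increasing order of the $\lambda_i$, move all end points from $z_-$ to $z_+$.

## IV. Solution of the Kernel Equations

By (8), a step is governed by the scalar function $X_{ii}$. Sections IV-A and IV-B determine its structure for an arbitrary virtual BC in the configuration (10). They also allow $z_-=z_+$, in which case (10) is empty and $i$ is arbitrary.

### A. Transformation into Integral Equations

Put $\sigma_j=\lambda_j^{-1/2}$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Fix $\alpha>0$ such that $2\alpha\le\sigma_j(z)$ for all $j$ and $z$. Define the weight $\psi$ on $[0,z_+]$ by

$$
\psi(z_-)=0,\qquad \psi'=\alpha\ \text{ on }(0,z_-),\qquad \psi'=\sigma_i\ \text{ on }(z_-,z_+).
$$

The $i$-th column $h$ of $X(\cdot,p^2)$ solves (5) with $\ell[h]=e_i$, the $i$-th unit vector. Introduce the coordinates

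$$
\eta^\pm=\tfrac12e^{-p\psi}\big(h\pm p^{-1}\Sigma^{-1}h'\big),\qquad \bar\eta=\eta^++\eta^-=e^{-p\psi}h . \tag{11}
$$

Differentiation shows that the PIDE in (5) is equivalent to

$$
(\eta^\pm)'=-p(\psi'I\mp\Sigma)\eta^\pm\mp\gamma,\qquad \gamma=\mathcal G[\eta], \tag{12}
$$

where

$$
\begin{aligned}
\mathcal G[\eta](z)={}&\tfrac12\big(\Sigma\Phi\Sigma+\Sigma^{-1}\Sigma'\big)(z)\,\big(\eta^+(z)-\eta^-(z)\big)\\
&+\frac{\Sigma(z)}{2p}\Big(A(z)\bar\eta(z)+e^{-p(\psi(z)-\psi(0))}A_0(z)\bar\eta(0)+\int_0^ze^{-p(\psi(z)-\psi(\zeta))}F(z,\zeta)\bar\eta(\zeta)\,d\zeta\Big).
\end{aligned} \tag{13}
$$

Let $\tau_j^\pm(z,\zeta)=\int_\zeta^z(\psi'\mp\sigma_j)$. Integrating $\eta_j^+$ from $z_j$ and $\eta_j^-$ from $0$ gives

$$
\begin{aligned}
\eta_j^+(z)&=e^{-p\tau_j^+(z,z_j)}\beta_j^+-\int_{z_j}^ze^{-p\tau_j^+(z,\zeta)}\gamma_j(\zeta)\,d\zeta,\\
\eta_j^-(z)&=e^{-p\tau_j^-(z,0)}\beta_j^-+\int_0^ze^{-p\tau_j^-(z,\zeta)}\gamma_j(\zeta)\,d\zeta .
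\end{aligned} \tag{14}
$$

The conditions $\ell[h]=e_i$ and $\theta_0[h]=0$ become

$$
\begin{aligned}
\beta_j^+&=\delta_{ij}-\eta_j^-(z_j)+\int e^{-p(\psi(z_j)-\psi(\zeta))}\bar\eta_j(\zeta)\,dm_j(\zeta),\\
\beta^-&=(2E_0-I)\eta^+(0)+p^{-1}E_0\Sigma^{-1}(0)Q_0\bar\eta(0).
\end{aligned} \tag{15}
$$

The signs of the exponents are as follows.

- Everywhere, $\psi'\ge\alpha$ and hence $\psi'+\sigma_j\ge\alpha$.
- On $(0,z_-)$, $\psi'-\sigma_j\le-\alpha$.
- On $(z_-,z_+)$, (10) gives $\psi'-\sigma_j\le0$ if $z_j=z_+$, and $\psi'-\sigma_j\ge0$ if $z_j=z_-$.

Consequently, *every exponential in (13)–(15) has the form $e^{-p\tau}$ with $\tau\ge0$*. In (14), $\tau$ is at least $\alpha$ times the length of the part of $(0,z_-)$ that lies between its two arguments. This is the only place where the order of the diffusion coefficients is used.

### B. Successive Approximation

For $a\ge1$, let $\mathcal W_a$ be the Banach algebra of functions

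$$
f(p)=\int_{[0,\infty)}e^{-p\tau}\,d\omega(\tau),\quad \operatorname{Re}p>a,\qquad \|f\|_a=\int e^{-a\tau}\,d|\omega|(\tau)<\infty,
$$

where $\omega$ is a real measure. It is uniquely determined by $f$. One has $|f(p)|\le\|f\|_a$, $\|1/p\|_a=1/a$, and $\|e^{-p\tau}\|_a=e^{-a\tau}$ for $\tau\ge0$.

Suppose that $f(z,p)$ is Borel in $z$ and that $\|f(z,\cdot)\|_a\le g(z)$ for a bounded Borel function $g$. Then for each finite real measure $m$,

$$
\Big\|\int f(z,\cdot)\,dm(z)\Big\|_a\le\int g\,d|m| . \tag{16}
$$

Indeed, $f\mapsto e^{-a\tau}d\omega$ identifies $\mathcal W_a$ with the dual of $C_0[0,\infty)$. The functions $e^{-(p-a)\tau}$, $p>a$, span a dense subspace of $C_0[0,\infty)$. The integrand is therefore weak* measurable, and (16) is the usual bound for its weak* integral.

**Lemma 2 (Structure of the normalized solution).** There are constants $C_1,C_2\ge1$ with the following property. They depend only on $n$, $\alpha$, and upper bounds for $\lambda_j^{\pm1}$, $|\lambda_j'|$, $Q_0$ and the coefficients in (2). Put $w_0=1/(8C_1)$ and

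$$
\varepsilon(a)=C_2\Big(\frac1a+e^{-a\alpha z_-}+\max_j\int e^{-a\alpha(z_j-\zeta)}\,d|m_j|(\zeta)\Big). \tag{17}
$$

Assume (10), $z_+-z_-\le w_0$ and $\varepsilon(a)\le1/4$. Then $\Delta_\ell(p^2)\ne0$ for $\operatorname{Re}p>a$. For $z\in[z_-,z_+]$,

$$
X_{ii}(z,p^2)=e^{p\psi(z)}\big(1+\rho(z,p)\big),\qquad \|\rho(z,\cdot)\|_a\le g_a(z):=2C_1(z-z_-)+\varepsilon(a)\le\tfrac12 . \tag{18}
$$

The function $\rho$ depends continuously on the $m_j$, with respect to $\sup_z\|\cdot\|_a$ and total variation. If $z_-=z_+=1$, then for all $i,j$ and $\operatorname{Re}p>a$,

$$
|X_{ji}(z,p^2)|\le4e^{-\alpha(1-z)\operatorname{Re}p},\qquad \Big|\frac{\partial_zX_{ji}(1,p^2)}{p\,\sigma_j(1)}-\delta_{ji}\Big|\le\varepsilon(a). \tag{19}
$$

*Proof.* Regard $y=(\beta,\gamma)$ as the unknown and let $\eta$ be defined by (14). The components of $y$ take values in $\mathcal W_a$, and $\gamma$ is bounded and Borel in $z$ for each $p$. Write $\|\beta\|$, $\|\gamma\|$ and $\|\eta\|$ for the suprema of the $\mathcal W_a$-norms over all components and all $z\in[0,z_+]$.

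By (13) and (16), $\|\mathcal G[\eta]\|\le C_1\|\eta\|$ for all $a\ge1$. This fixes $C_1$. Use the complete norm

$$
\|y\|=\|\beta\|+\frac{\|\gamma\|}{4C_1}.
$$

If $C_2$ is large, then $\varepsilon(a)\le1/4$ implies $1/(a\alpha)\le w_0$. The signs of the exponents in (14) then yield

$$
\|\eta\|\le\|\beta\|+\Big(w_0+\frac1{a\alpha}\Big)\|\gamma\|\le\|y\| .
$$

The values $\eta^+(0)$ and $\eta^-(z)$, $z\ge z_-$, are reached by integrating across the whole of $(0,z_-)$. Their norms are therefore at most

$$
e^{-a\alpha z_-}\big(\|\beta\|+w_0\|\gamma\|\big)+\frac{\|\gamma\|}{a\alpha}.
$$

Every other $\eta$-dependent term of (15) contains the factor $1/p$ or an integral against $m_j$. Hence $C_2$ can be chosen such that these values, and also the $\eta$-dependent parts of the right-hand sides of (15), have norm at most $\varepsilon(a)\|y\|/4$.

The equations (15) and $\gamma=\mathcal G[\eta]$ thus read $y=y_0+\mathcal Ty$, with $\|y_0\|=1$ and $\|\mathcal T\|\le\frac1{16}+\frac14<\frac12$. The successive approximation converges to a solution with

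$$
\|\eta\|\le2,\qquad\|\gamma\|\le2C_1,\qquad\|\beta^+-e_i\|\le\tfrac12\varepsilon(a),\qquad \|\eta_j^-(z)\|_a\le\tfrac12\varepsilon(a)\quad(z\ge z_-).
$$

The operator $\mathcal T$ depends continuously on the $m_j$, and so does this solution.

For a fixed $p$ with $\operatorname{Re}p>a$, the same estimates hold with absolute values in place of $\|\cdot\|_a$. So (5) with $\ell[h]=0$ has only the trivial solution. Therefore $\Delta_\ell(p^2)\ne0$, and the solution just constructed is the $i$-th column of $X$.

On $[z_-,z_+]$ one has $\tau_i^+=0$, so that $\eta_i^+(z)=\beta_i^+-\int_{z_-}^z\gamma_i$. Together with (11) this gives (18). The bounds (19) follow from (11) and the same estimates. ∎

Since $m_j$ has no mass at $z_j$, $\varepsilon(a)$ decreases to zero as $a\to\infty$. For an admissible family, $\varepsilon(a)$ will denote the maximum over $c\in B$. This also tends to zero, by Dini's theorem.

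### C. Reference Kernel

Let $z_-<z_+$ and $T=\psi(z_+)$. For a measure $\nu$ write $\hat\nu(p)=\int e^{p\tau}\,d\nu(\tau)$. The following measures prescribe the factor in (8).

**Lemma 3 (Reference kernel).** For large $R$ there are positive measures $\nu_R$ on $[0,T]$, of mass at most one, such that

- (a) $\nu_R(\{T\})>0$,
- (b) $\nu_R([0,2R^{-1/3}])\to1$ as $R\to\infty$,
- (c) $|\hat\nu_R(p)|\ge1/2$ whenever $\operatorname{Re}p\ge0$ and $p^2\in\mathbb H$.

*Proof.* Put $\tau_R=R^{-1/3}$ and $T_R=T-\tau_R$. The scalar backstepping transformation for a Neumann BC [13], applied to $\cosh(pz)$, gives the classical identity

$$
\cosh\big(T_R\sqrt{p^2+R^2}\big)=\cosh(T_Rp)+\int_0^{T_R}RT_R\,\frac{I_1\big(R\sqrt{T_R^2-\tau^2}\big)}{\sqrt{T_R^2-\tau^2}}\cosh(p\tau)\,d\tau , \tag{20}
$$

where $I_1$ is the modified Bessel function. The kernel in (20) is positive. Hence

$$
G_R(p)=e^{\tau_Rp}\,\frac{\cosh\big(T_R\sqrt{p^2+R^2}\big)}{\cosh(T_RR)}
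$$

is the transform of a probability measure on $[\tau_R-T_R,T]$ with an atom at $T$. Expansion at $p=0$ shows that its mean is $\tau_R$ and its variance is $T_R\tanh(T_RR)/R\le T/R$. By Chebyshev's inequality, its mass outside $[0,2\tau_R]$ is at most $TR^{-1/3}$.

Let $\nu_R$ be the restriction of this measure to $[0,T]$. Then (a) and (b) hold. For $p$ as in (c) one has $\operatorname{Re}\sqrt{p^2+R^2}\ge\sqrt{R^2-\mu_0}$, and therefore

$$
|\hat\nu_R(p)|\ge|G_R(p)|-TR^{-1/3}\ge\frac{\sinh\big(T_R\sqrt{R^2-\mu_0}\big)}{\cosh(T_RR)}-TR^{-1/3}.
$$

The right-hand side tends to one. ∎

### D. Kernel Integral Equation

Assume the hypotheses of Lemma 2, and identify $[z_-,z_+]$ with $[0,T]$ by $\tau=\psi(z)$. For measures on $(-\infty,T]$ put $|\omega|_a=\int e^{a\tau}\,d|\omega|$.

Let $\kappa$ be a finite real measure on $[0,T]$. Apply (16) to $e^{-p(T-\tau)}\rho(\tau,p)$ and multiply by $e^{pT}$. This gives a unique measure $\omega[\kappa]$ on $(-\infty,T]$ such that

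$$
\int X_{ii}(\cdot,p^2)\,d\kappa=\hat\kappa(p)+\widehat{\omega[\kappa]}(p),\qquad |\omega[\kappa]|_a\le\int e^{a\tau}g_a\,d|\kappa|\le\tfrac12|\kappa|_a . \tag{21}
$$

It is linear in $\kappa$ and does not depend on $a$. Denote its restrictions to $[0,T]$ and to $(-\infty,0)$ by $\mathcal V\kappa$ and $\mathcal U\kappa$. The *kernel equation* of the step is

$$
\kappa_R+\mathcal V\kappa_R=\nu_R . \tag{22}
$$

*Remark 2.* If $\kappa$ has a density $k$ and $\rho(\tau,\cdot)$ is the Laplace transform of a function $q(\tau,\cdot)$, then $\mathcal V\kappa$ has the density $\int_\tau^Tq(\tau',\tau'-\tau)k(\tau')\,d\tau'$. Thus (22) is a scalar Volterra equation of the second kind. It cancels exactly those coupling terms that can grow with $\operatorname{Re}p$. ◁

**Theorem 2 (Kernel equation).** Consider an admissible family in the configuration (10), with $0<z_+-z_-\le w_0$. For all sufficiently large $R$, (22) has a unique solution and $\kappa_R(\{z_+\})\ne0$. Replacing $\ell_i$ by

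$$
\frac{\kappa_R-m_i}{\kappa_R(\{z_+\})}
$$

gives an admissible family in which the $i$-th end point is $z_+$ and all other end points are unchanged.

*Proof.* Let $\varepsilon(a)\le1/4$. By (21), $\mathcal V$ has norm at most $1/2$. Hence $\kappa_R=\sum_{q\ge0}(-\mathcal V)^q\nu_R$ is the unique solution of (22). It is continuous in $c$ by Lemma 2.

From $\omega[\kappa_R]=\omega[\nu_R]-\omega[\mathcal V\kappa_R]$ and $|\mathcal V\kappa_R|_a\le|\omega[\kappa_R]|_a$ one obtains

$$
|\kappa_R-\nu_R|_a+|\mathcal U\kappa_R|_a=|\omega[\kappa_R]|_a\le2\int e^{a\tau}g_a\,d\nu_R\ \longrightarrow\ 2\varepsilon(a)\qquad(R\to\infty). \tag{23}
$$

The limit follows from Lemma 3(b). On $[0,T]$ the total variation is at most $|\cdot|_a$, and $a$ can be arbitrarily large. Therefore $\kappa_R-\nu_R\to0$ in total variation, uniformly in $c$.

Let $\tilde\ell$ result from $\ell$ by setting $\tilde\ell_i=\kappa_R-m_i=\ell_i+\kappa_R-\delta_{z_-}$. By Lemma 3(b) and the continuity of $\Psi$, it follows that $\Delta_{\tilde\ell}\to\Delta_\ell$ uniformly on compact subsets of $B\times\mathbb C$.

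For $\operatorname{Re}p>a$, the relations (8), (18), (21) and (22) give

$$
\frac{\Delta_{\tilde\ell}(p^2)}{\Delta_\ell(p^2)}=1+\int X_{ii}\,d\kappa_R-X_{ii}(z_-,p^2)=\hat\nu_R(p)+\widehat{\mathcal U\kappa_R}(p)-\rho(z_-,p). \tag{24}
$$

Since $\mathcal U\kappa_R$ lives on $\tau<0$, its transform is bounded by $|\mathcal U\kappa_R|_a$. Fix $a$ with $3\varepsilon(a)<1/2$. By (18) and (23), the last two terms of (24) together have modulus less than $1/2$ for all large $R$ and all $c$. By Lemma 3(c), $\Delta_{\tilde\ell}$ then has no zero in $\mathbb H$ with $\operatorname{Re}p>a$. Lemma 1(b) shows that the family $\Delta_{\tilde\ell}$ is admissible for large $R$.

It remains to check the atom. For real $p>a$,

$$
e^{-pT}\big|\hat\nu_R(p)+\widehat{\mathcal U\kappa_R}(p)\big|=e^{-pT}\Big|\int X_{ii}\,d\kappa_R\Big|\le\tfrac32\int e^{-p(T-\tau)}\,d|\kappa_R| .
$$

Letting $p\to\infty$ gives $0<\nu_R(\{T\})\le\frac32|\kappa_R(\{z_+\})|$. Division by this atom restores the form (6). It changes neither the zeros nor the continuity in $c$. ∎

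The parameter $R$ depends on all gains chosen earlier. The step length $w_0$ depends only on the plant, so finitely many steps reach the actuated boundary.

## V. Closed-Loop Stability

**Theorem 3 (Decentralized eigenvalue assignment and stability).** Let the plant (1)–(3) satisfy Assumption 1. Let $\mu_c>0$, and let $S\subset\{\operatorname{Re}s>-\mu_c\}$ be finite and invariant under conjugation. Then there is a distributed controller (4), and also a pointwise one, such that $\mathcal A$ has a compact resolvent, generates an analytic $C_0$-semigroup, and satisfies

$$
\operatorname{spec}(\mathcal A)\cap\{\operatorname{Re}s\ge-\mu_c\}=S .
$$

In particular, for $S=\emptyset$ there is an $M\ge1$ such that

$$
\|x(t)\|_{L_2}\le Me^{-\mu_ct}\|x(0)\|_{L_2},\qquad t\ge0, \tag{25}
$$

for all $x(0)\in(L_2(0,1))^n$.

*Proof.*

*1) Moving the end points.* Start from the family of Theorem 1. By Assumption 1, $[z_0,1]$ can be divided into finitely many intervals of length at most $w_0$, on each of which the diffusion coefficients are ordered. Apply Theorem 2 $n$ times on each interval, in the order described in Section III-C. The result is an admissible family with all end points equal to $1$.

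*2) Choosing the type of gain.* Divide $[0,1)$ into $r$ half-open intervals $Z_q$ of equal length. In the interior of each $Z_q$ fix a probability measure $\omega_q$, either with a smooth compactly supported density or concentrated at the midpoint. Replace $m_j$ by $\sum_qm_j(Z_q)\,\omega_q$.

This preserves continuity in $c$ and moves mass by at most $1/r$. Hence the new characteristic functions converge to the old ones as $r\to\infty$, uniformly on compact subsets of $B\times\mathbb C$. The integral in (17) increases at most by the factor $e^{a\alpha/r}$. Fix $a$ with $\varepsilon(a)\le1/8$. Then Lemma 2 excludes zeros with $\operatorname{Re}p>a$ for all large $r$. By Lemma 1(b), the new family is admissible for large $r$. Fix such an $r$ and denote the family by $\ell$ again.

*3) Robin inputs.* For $d>0$ consider the BC

$$
\Theta[h]:=\ell[h]+d^{-1}E_1\big(h'(1)+Q_1h(1)\big)=0 . \tag{26}
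$$

It is produced by (4), with $k_i=m_i$ for Dirichlet inputs, and with $d_i=d$ and $k_i=d\cdot m_i$ for Robin inputs. As $d\to\infty$, $\det\Theta[\Psi]$ converges to $\Delta_\ell$ uniformly on compact subsets of $B\times\mathbb C$.

For large $\operatorname{Re}p$ one has $\det\Theta[\Psi]=\Delta_\ell\det\Theta[X]$ and

$$
\Theta[X]=P\big(I+d^{-1}p\,P^{-1}E_1W\big),\qquad P=I+d^{-1}pE_1\Sigma(1), \tag{27}
$$

where $W=p^{-1}\big(\partial_zX(1)+Q_1X(1)\big)-\Sigma(1)$. The matrix $W$ does not depend on $d$. By (19) it tends to zero as $\operatorname{Re}p\to\infty$, uniformly in $c$.

Since $\operatorname{Re}p\ge0$, the entries of the diagonal matrices $P^{-1}$ and $d^{-1}pP^{-1}E_1$ are bounded by $1$ and $1/(2\alpha)$, respectively. Thus the bracket in (27) has a uniformly bounded inverse for $\operatorname{Re}p>a_1$, where $a_1$ does not depend on $c$ or $d$. By Lemma 1(b), the family $\det\Theta[\Psi]$ is admissible for large $d$. Fix such a $d$ and choose $c$ by Lemma 1(a). The set of zeros of $\det\Theta[\Psi]$ in $\mathbb H$ is then exactly $S$.

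*4) Resolvent estimate.* Let $\mathcal A_D$ be the operator with the BC $h(1)=0$ in place of (26). Then $-\mathcal A_D$ is associated with the form

$$
\langle\Lambda h',v'\rangle+\langle\Lambda'h'-\mathcal C[h],v\rangle-v(0)^*\Lambda(0)Q_0h(0)
$$

on $\{h\in(H^1(0,1))^n:(I-E_0)h(0)=0,\ h(1)=0\}$. This form is bounded and satisfies Gårding's inequality, so $\mathcal A_D$ is sectorial. For $s\in\mathbb H$ with $|s|$ large, $h_0=(s-\mathcal A_D)^{-1}f$ therefore satisfies $|s|\,\|h_0\|_{L_2}+\|h_0\|_{H^2}\le C\|f\|_{L_2}$. By interpolation,

$$
\|h_0\|_\infty\le C|s|^{-3/4}\|f\|_{L_2},\qquad |h_0'(1)|\le C|s|^{-1/4}\|f\|_{L_2}.
$$

The unique solution of $(s-\mathcal A)h=f$ is

$$
h=h_0-X\,\Theta[X]^{-1}\Theta[h_0].
$$

Since $P^{-1}E_1=O(1/|p|)$, (27) gives $|\Theta[X]^{-1}\Theta[h_0]|\le C|s|^{-3/4}\|f\|_{L_2}$. By (9) and (19), $\|X(\cdot,s)\|_{L_2}\le C|s|^{-1/4}$. Hence $\|(s-\mathcal A)^{-1}\|\le C/|s|$ for all $s\in\mathbb H$ of large modulus.

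An operator with this bound on a right half-plane is sectorial [10, Prop. 2.1.11], and a sectorial operator in a reflexive space is densely defined [6, Prop. 2.1.1]. So $\mathcal A$ generates an analytic $C_0$-semigroup. Its resolvent maps into $H^2$ and is compact. The spectrum thus consists of eigenvalues, which are the zeros of $\det\Theta[\Psi]$. Since $\mu_0\ge\mu_c$, this proves the spectral claim.

The growth bound of an analytic semigroup equals its spectral bound [10, Sec. 2.3]. For $S=\emptyset$ this bound is less than $-\mu_c$, because the spectrum is discrete and lies in a sector. This gives (25). ∎

*Remark 3.* The number of gain functions cannot be reduced further for this class. If the equations are uncoupled and all unstable, then each of the $n$ inputs needs a feedback. ◁

## VI. Example

The kernel equation (22) uses the couplings exactly. The following example shows that knowledge of their size is not enough, whichever method is used to choose the gains in (4). For a constant $\lambda>0$ consider

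$$
\begin{aligned}
\partial_tx_1&=\partial_z^2x_1+\int_0^zF_{12}(z,\zeta)x_2(\zeta,t)\,d\zeta,\\
\partial_tx_2&=\lambda\,\partial_z^2x_2+\int_0^zF_{21}(z,\zeta)x_1(\zeta,t)\,d\zeta,
\end{aligned}
\qquad \partial_zx(0,t)=0,\quad x(1,t)=u(t). \tag{28}
$$

By Theorem 3, each such plant with bounded kernels can be stabilized at any rate by a controller (4).

**Theorem 4 (No design by domination).** For each $\lambda>0$ there is an $L_0$ with the following property. For every controller (4), there are real kernels with $|F_{12}|,|F_{21}|\le L_0$ for which the closed loop of (28) has an eigenvalue with $\operatorname{Re}s\ge0$.

*Proof.* Suppose that one controller avoids such eigenvalues for all kernels bounded by $L\ge1$. It suffices to bound $L$. Below, all constants depend only on $\lambda$, and $(f,g)=\int_0^1fg\,dz$. Put $\ell_i=\delta_1-k_i$ and

$$
D(p)=\int\cosh(pz)\,d\ell_1(z).
$$

*1) The uncoupled plant.* Taking $F=0$ shows that neither single loop has an eigenvalue in $\operatorname{Re}s\ge0$. Multiply $\ell_1$ by a real constant so that $D(1)=1$.

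As a function of $s=p^2$, $D$ is entire of order at most $1/2$, and its zeros lie in the open left half-plane. By Hadamard's theorem it is a product of real polynomials of degree one or two with non-negative coefficients. Thus its Taylor coefficients in $s$ are non-negative and sum to one.

Normalized at $s=1$, each factor has the form $1+b_1(s-1)+b_2(s-1)^2$ with $b_1,b_2\ge0$. Its real part is at least one for $|\arg(s-1)|\le\pi/4$. For a suitable absolute constant $p_0\ge2$ this gives

$$
|D(p)|\ge1\quad\text{on }\Omega=\{|p|>p_0,\ \pi/32<\arg p<3\pi/32\}. \tag{29}
$$

Define

$$
v_p(\zeta)=\int_{[\zeta,1]}\frac{\sinh p(z-\zeta)}p\,d\ell_1(z),\qquad U(z)=\int_z^1|v_0(\zeta)|\,d\zeta .
$$

The identity $v_p(\zeta)=v_0(\zeta)+p^2\int_\zeta^1(\zeta'-\zeta)v_p(\zeta')\,d\zeta'$ implies $U(z)\le(1+|p|^2)\int_z^1|v_p|$.

*2) Test couplings.* Let $p\in\Omega\cup\{0\}$, $z_*\in(0,1)$, $0<w\le z_*/2$ and $w|p|\le1$. Take

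$$
F_{12}(z,\zeta)=Lf_1(z)g_1(\zeta),\qquad F_{21}(z,\zeta)=Lf_2(z)g_2(\zeta)
$$

with real functions bounded by one. Let $g_2$ vanish outside $(z_*-2w,z_*-w)$, let $f_2$ and $g_1$ vanish outside $(z_*-w,z_*)$, and let $f_1$ vanish outside $(z_*,1)$.

Let $y$ be the unique solution of $\lambda y''-p^2y=f_2$ with $y'(0)=0$ and $\int y\,d\ell_2=0$. Put $G=(g_2,\cosh(p\,\cdot))$. Then

$$
h_1(z)=\cosh(pz)+L^2G\,(g_1,y)\int_0^z\frac{\sinh p(z-\zeta)}pf_1(\zeta)\,d\zeta,\qquad h_2=-LGy
$$

solves (5) and satisfies the second feedback condition. Since $p^2$ is not an eigenvalue,

$$
D(p)+L^2G\,(g_1,y)\,(f_1,v_p)\ne0 . \tag{30}
$$

Choose $f_1$ such that $|(f_1,v_p)|\ge\frac12\int_{z_*}^1|v_p|$. Next, rescale a fixed two-dimensional space of real test functions to $(z_*-w,z_*)$. It contains a function $\chi$ with $\|\chi\|_\infty=1$ and $\int\chi\,d\ell_2=0$. The source $\lambda\chi''-p^2\chi$ is bounded by $Cw^{-2}$ and gives $y=\chi$. Take $g_1=\operatorname{sign}\chi$, and let $f_2$ be a suitable multiple of the real or the imaginary part of this source. Then $|(g_1,y)|\ge w^3/C$.

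For $p=0$ and $w=z_*/2$, all quantities are real and $G$ takes every value in $[-w,w]$. Since $0<D(0)\le1$, (30) forces

$$
U(z_*)\le CL^{-2}z_*^{-4}. \tag{31}
$$

For $p\in\Omega$ take $w=1/|p|$. The possible values of $G$ form a compact convex set. Its support function is $\int|\operatorname{Re}(e^{\mathrm i\vartheta}\cosh p\zeta)|\,d\zeta$, the integral being over $(z_*-2w,z_*-w)$. On this interval the argument of $e^{p\zeta}$ turns by at least $\sin(\pi/32)$. If $z_*\operatorname{Re}p\ge C_0$ with $C_0\ge2$ large, the set therefore contains the disc about zero of radius $we^{z_*\operatorname{Re}p}/C$. Now (30) forces

$$
U(z_*)\,e^{z_*\operatorname{Re}p}\le C|p|^6|D(p)|\qquad\text{for } p\in\Omega,\ z_*\operatorname{Re}p\ge C_0 . \tag{32}
$$

*3) A two-sided bound.* Put $H(r)=1+\sup_{0<z<1}z^5U(z)e^{rz}$. One has

$$
D(p)=D(0)+p^2\int_0^1v_0(z)\cosh(pz)\,dz .
$$

Split off the Taylor polynomial of $\cosh$ of degree four. This splits off the Taylor polynomial of $D$ of degree six, which is bounded by $|p|^6$ on $\Omega$. The remainder of $\cosh$ is at most $|pz|^6e^{z\operatorname{Re}p}$. After an integration by parts with $|v_0|=-U'$, this gives the upper bound in

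$$
C^{-1}|p|^{-6}H(\operatorname{Re}p)\le|D(p)|\le C|p|^9H(\operatorname{Re}p),\qquad p\in\Omega . \tag{33}
$$

The lower bound follows from (32) for $z\operatorname{Re}p\ge C_0$, and from (29) and (31) otherwise.

*4) Growth of $D$.* By (33), the harmonic function $\log|D|$ differs on $\Omega$ from a function of $\operatorname{Re}p$ by at most $C\log|p|$. Its derivative in the imaginary direction is

$$
-\operatorname{Im}\frac{D'(p)}{D(p)}=\frac1{\pi\varrho}\int_0^{2\pi}\log|D(p+\varrho e^{\mathrm i\vartheta})|\,\sin\vartheta\,d\vartheta
$$

for every closed disc in $\Omega$ with centre $p$ and radius $\varrho$. A function of the real part alone contributes zero to this integral. Taking $\varrho$ proportional to $|p|$ gives $|\operatorname{Im}(D'/D)|\le C\log|p|/|p|$ in a narrower sector, for $|p|\ge2p_0$. By the Schwarz integral formula,

$$
|(D'/D)'(p)|\le C|p|^{-2}\log|p|\qquad\text{for } p=te^{\mathrm i\pi/16},\ t\ge4p_0 .
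$$

Because $\ell_1$ has an atom at $1$, $e^{-p}D(p)$ tends to a non-zero constant as $\operatorname{Re}p\to\infty$. Thus $D'/D\to1$ along this ray. Integration from infinity yields $|D'/D-1|\le C(\log t)/t$.

Hence $\frac d{dt}\log|D|\ge\frac12$ for $t\ge t_0$, where $t_0$ depends only on $\lambda$. Together with (29), (33) and (31), this gives

$$
e^{(t-t_0)/2}\le|D(te^{\mathrm i\pi/16})|\le Ct^9\big(1+L^{-2}e^t\big),\qquad t\ge t_0 .
$$

If $2\log L\ge t_0$, the choice $t=2\log L$ shows that $L\le C(\log L)^9$. So $L$ is bounded by a constant that depends only on $\lambda$. ∎

In particular, the scalar high-gain design that works for constant coefficients [1] has no counterpart for general bounded Volterra couplings. This supports the observation of [4] about that design. Theorem 3 shows that its diagonal feedback structure can nevertheless be kept.

## VII. Concluding Remarks

Under Assumption 1, static decentralized feedback achieves every decay rate that centralized backstepping achieves. The result is qualitative. The parameter $R$ of each step has to be large relative to all earlier gains, so the construction may produce much larger gains than the designs in [4], [15]. Finding the smallest decentralized gain for a given decay rate is an open problem. The method also leaves open the cases of non-diagonal diffusion matrices and of diffusion coefficients whose order changes infinitely often.

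## Appendix

*Proof of Theorem 1.* The proof uses Lemmas 1 and 2, which do not rely on Theorem 1.

Rescale $(0,z_0)$ to the unit interval. This gives a plant with the data

$$
\Lambda(z_0z),\quad z_0\Phi(z_0z),\quad z_0^2A(z_0z),\quad z_0^2A_0(z_0z),\quad z_0^3F(z_0z,z_0\zeta),\quad z_0Q_0 .
$$

A virtual BC with end points $1$ for this plant corresponds to one with end points $z_0$ for the original plant. The zeros of the scaled characteristic function are $z_0^2$ times the original ones, with the same multiplicities. The scaled data are bounded uniformly for $z_0\in[0,1]$, so Lemma 2 applies with common constants.

As $z_0\to0$, the scaled matrix $\Psi$ converges to $\operatorname{diag}(\varphi_1,\dots,\varphi_n)$, uniformly for $z\in[0,1]$ and bounded $s$. Here $\varphi_j(z,p^2)$ equals $\cosh(p\sigma_j(0)z)$ for a Robin row at $z=0$, and $\sinh(p\sigma_j(0)z)/(p\sigma_j(0))$ for a Dirichlet row. The zeros of each $\varphi_j(1,\cdot)$ are real, simple and less than $-b$, for some $b>0$.

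Let $s_1,\dots,s_N$ be distinct zeros of $\varphi_1(1,\cdot)$. Green's identity gives

$$
\int_0^1\varphi_1(z,s)\varphi_1(z,s_q)\,dz=-\lambda_1(0)\,\partial_z\varphi_1(1,s_q)\,\frac{\varphi_1(1,s)}{s-s_q},
$$

and $\partial_z\varphi_1(1,s_q)\ne0$. Choose $\varrho>0$ so small that, for all $c\in B$, the roots of

$$
\pi_0^c(s)=s^N+\varrho\sum_{q=1}^Nc_qs^{q-1}
$$

have modulus less than $b$. Use the partial fraction expansion

$$
\frac{\pi_0^c(s)}{\prod_q(s-s_q)}=1+\sum_{q=1}^N\frac{r_q(c)}{s-s_q}
$$

to define

$$
dm_1=\sum_{q=1}^N\frac{r_q(c)\,\varphi_1(z,s_q)}{\lambda_1(0)\,\partial_z\varphi_1(1,s_q)}\,dz,\qquad m_2=\dots=m_n=0 .
$$

For $z_0=0$ the characteristic function of this virtual BC is

$$
\frac{\pi_0^c(s)}{\prod_q(s-s_q)}\prod_{j=1}^n\varphi_j(1,s).
$$

Its zeros in $\operatorname{Re}s\ge-b$ are exactly those of $\pi_0^c$.

By Lemma 2 with $z_-=z_+=1$, the zeros of the scaled characteristic functions in this half-plane are bounded uniformly in $z_0$ and $c$. Apply Lemma 1(b) to this half-plane. For small $z_0$ there are exactly $N$ such zeros, and none lies on the boundary. Their monic polynomial converges to $\pi_0^c$ as $z_0\to0$, uniformly in $c$. The scaled target polynomial $z_0^{2N}\pi^*(s/z_0^2)$ converges to $s^N$.

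Now return to the original variables. Put $\mu_0=b/z_0^2$, and let $J(f)$ be the coefficient vector of $\varrho^{-1}z_0^{2N}f(s/z_0^2)$. Then (i) holds for small $z_0$, and $J(\pi^c-\pi^*)\to c$ uniformly on $B$ as $z_0\to0$. Every sufficiently small $z_0>0$ thus gives (ii) and $\mu_0\ge\mu_c$. ∎
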